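# Federated Learning via Veto Mechanism on Heterogeneous Data: Near-Optimal Participation for Protecting Unselected Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) on heterogeneous data can lower the average risk while raising the risks of individual clients. Consensus mechanisms prevent this for the clients that take part in a round, and Zheng et al. observed in experiments that unselected clients can benefit too. In this paper, we determine up to logarithms how much participation is needed to guarantee this. The task is to reach an $\epsilon$-Pareto-stationary model while at most a $\delta$ fraction of the $N$ clients *ever* see their risk increase. For $L$-smooth, $\rho$-weakly convex risks in dimension $d$, with initial risk $\Delta$ and heterogeneity $\sigma$, the answer is

$$M^\star=\min\Big\{N,\ \frac1\delta\,\min\Big\{d,\frac{\sigma^2}{\epsilon^2},\frac{L\Delta}{\epsilon^2}\Big\}\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big)\Big\}$$

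clients for $L\Delta/\epsilon^2$ rounds. We propose FedVETO, which attains this bound with uniformly sampled clients. For convex risks, protecting the whole training curve takes essentially as many clients as the known bounds require for one step. We prove matching lower bounds on clients, rounds and total participation for all randomized first-order methods, whatever their selection strategy.

## 1 Introduction

Many learning systems depend on data that stays on users' devices. Federated learning (FL) trains a shared model in this setting by alternating client computation with server aggregation [2]. When the clients' data differ, the usual convergence theory describes the average risk [3, 4]. It allows any given client's risk to rise along the way.

Zheng, Ye, Li and Gao [1] ask for more: every round should benefit every client. Their method FedCOME corrects the received gradients so that none conflicts with a participating client. Since a large system reaches only a few clients per round, they also select representative clients from a table of gradient similarities. In their experiments, the loss curves of unselected clients then keep decreasing as well. They give no guarantee for those clients. This raises a basic question: *how many clients must take part so that almost all the others have decreasing risk throughout training?*

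For one step, this is a margin classification problem, and about $\sigma^2/(\delta\epsilon^2)$ random clients suffice [20]. Training, however, takes about $L\Delta/\epsilon^2$ steps. Each step depends on the earlier ones and may harm different clients. Applying the one-step argument to every step multiplies the number of clients by the number of rounds.

We show that the correct multiplier is $1+\rho\Delta/\epsilon^2$, where $\rho$ bounds only the *negative* curvature of the risks. Table 1 gives the two extreme cases.

| Risks | Distinct clients | Total client contacts |
|---|---|---|
| Convex ($\rho=0$) | $\tilde\Theta\big(\sigma^2/(\delta\epsilon^2)\big)$ | $\tilde\Theta\big(\sigma^2L\Delta/(\delta\epsilon^4)\big)$ |
| Smooth nonconvex ($\rho=L$) | $\Theta\big(\sigma^2L\Delta/(\delta\epsilon^4)\big)$ | $\Theta\big(\sigma^2L^2\Delta^2/(\delta\epsilon^6)\big)$ |

*Table 1. Optimal participation for large $N$ and $d$, with $\sigma^2\le L\Delta$.*

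Our method, FedVETO, keeps a target model on the server and moves toward it until a client objects. An objection changes the target and leaves the shared model in place. Because the participants' risks only decrease, any model that improves on the current one also improves on the earlier ones. Old objections therefore remain informative, and few are needed. Our contributions are as follows:

- We propose a veto mechanism whose entire trajectory is determined by a small set of representative clients. Its size does not depend on $N$.
- We prove that $\tilde O(M^\star)$ uniformly sampled clients give all but $\delta N$ clients a strictly decreasing risk in every round.
- We prove that every first-order method needs $\Omega(M^\star)$ distinct clients and $\Omega(M^\star L\Delta/\epsilon^2)$ contacts. In the worst case, no selection strategy improves on uniform sampling by more than logarithmic factors.

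## 2 Related Work

### 2.1 Data Heterogeneity and Client Sampling

FedProx [3] and SCAFFOLD [4] limit the effect of heterogeneity on the average risk. DivFL [5] selects clients whose gradients approximate the full aggregate. Yuan et al. [6] study the gap between the average risks of participating and unseen clients. Our guarantee concerns the individual risk curves of the unseen clients.

### 2.2 Continual and Multi-Objective Learning

Common descent methods [7, 8] reach $\epsilon$-Pareto stationarity in $O(\epsilon^{-2})$ steps when every objective is evaluated in every step [9]. Hu et al. [10] apply them to FL. GEM [11] projects a gradient so that it does not conflict with past tasks, and Aljundi et al. [12] choose the stored examples by gradient diversity. FedCOME's aggregation rule also appears as UPGrad [13], and a general convergence theory for such rules is given in [14].

Another line of work evaluates only a few objectives per step [15, 16]. It bounds a stationarity measure without guaranteeing descent for the objectives left out. To our knowledge, the participation needed for that guarantee has not been characterized.

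### 2.3 Sample Compression and Online Learning

The closest statistical results concern a single convex program or classifier. The scenario approach needs $O(d/\delta)$ sampled constraints [17]. Stable sample compression gives optimal bounds in terms of dimension [19] and margin [20]. Our sampling proofs use the block argument of Bousquet et al. [19] and a martingale argument in the style of Littlestone [18]. The new part of the upper bound is the compression of a whole monotone trajectory.

The mechanism also borrows several ideas. Its target updates are the perceptron [21] and the center-of-gravity method [22]. Moving the iterate toward a separately learned point follows [23, 24]. Shrinking the radius to obtain small gradients parallels recursive regularization [25, 26], and requiring a decrease proportional to distance comes from Ekeland [27]. Hiding information in rare clients follows the classical PAC lower bound [28].

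## 3 Preliminaries

There are $N$ clients $U=\{1,\dots,N\}$ with risks $F_i:\mathbb R^d\to\mathbb R$. The global objective is $F=\frac1N\sum_iF_i$, and the initial model is $\theta^0=0$. As in the descent analysis of [1], gradients are exact.

In round $t$, a *method* contacts clients of its choice, possibly adaptively. A contact with client $i$ returns $F_i(\theta^t)$ and $\nabla F_i(\theta^t)$. The method then picks any $\theta^{t+1}$, or stops and outputs $\theta^t$. It may use randomness and unlimited memory and computation.

A client is *harmed* if $F_i(\theta^{t+1})>F_i(\theta^t)$ for at least one $t$. A model $\theta$ is *$\epsilon$-Pareto-stationary* if some convex combination of the vectors $\nabla F_i(\theta)$ has norm at most $\epsilon$. Equivalently, no unit direction decreases every risk at a rate above $\epsilon$. A run *succeeds* if its output is $\epsilon$-Pareto-stationary and at most $\delta N$ clients are harmed.

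One cannot ask for stationarity of $F$ instead. For the risks $(\theta-2)^2$ and $(\theta+1)^2$, every move from $0$ harms a client although $F'(0)\ne0$.

## 4 Methodology

This section presents FedVETO and its guarantees. The constants $L,\rho,\Delta,\sigma$ are known to the server and are defined in Section 4.2. We assume $0<\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and write

$$\tau=\frac{L\Delta}{\epsilon^2},\qquad \kappa=\min\Big\{d,\frac{\sigma^2}{\epsilon^2},\tau\Big\}\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big),\qquad G=\min\{3\sigma,\sqrt{2L\Delta}\}.$$

Thus $G\ge\epsilon$ and $M^\star=\min\{N,\kappa/\delta\}$, which is $N$ if $\delta=0$. Tildes hide powers of $\log(2\tau)$.

### 4.1 Veto Mechanism

The server works with a *panel* $\mathcal P\subseteq U$, whose member of smallest index is the *lead*. Training is divided into phases. A phase has a required descent rate $a$, a tolerance $\gamma$ and a radius $r$. It records its starting model $c$ and keeps a target $z$ in the ball $\mathbb B(c,4r)$, initially $z=c$. Write $g_i=\nabla F_i(\theta)$ at the current model $\theta$.

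**Definition 1 (Objection).** Client $i$ *objects* to $z$ at $\theta$ if

$$\langle g_i,z-\theta\rangle+a\|z-\theta\|>-\gamma r/4.$$

Every step has length $\eta=\gamma/(24L)$. If the lead's gradient has norm above $2\sigma$, the server steps against that gradient. Otherwise it steps toward $z$, provided no panel member objects. If some member objects, the objector $i$ of smallest index *vetoes*. The model stays in place, and the server forms

$$s=g_i+a\frac{z-\theta}{\|z-\theta\|}\qquad(s=g_i\text{ if }z=\theta).$$

It then updates the target by one of two rules.

- *Perceptron rule.* Project $z-\frac{\gamma r}{16G^2}s$ onto $\mathbb B(c,4r)$.
- *Centroid rule.* Keep a convex body $C$, initially $\mathbb B(c,4r)$. Intersect it with $\{z':\langle s,z'-z\rangle\le0\}$ and take its centroid.

The veto budget of a phase is

$$V(\gamma)=\min\big\{\lceil576G^2/\gamma^2\rceil,\ \lceil3d\ln(32G/\gamma)\rceil\big\}.$$

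The phase uses the perceptron rule if the first term attains the minimum, and the centroid rule otherwise. It *exits* when $\|\theta-c\|\ge2r$. It is *blocked* when the budget is spent.

FedVETO repeats phases with

$$a_0=\gamma_0=\frac\epsilon5,\qquad r_0=\min\Big\{\frac{\epsilon}{125\rho},\frac{5\Delta}{\epsilon}\Big\}$$

until one is blocked. It then runs $J=\max\{0,\lceil\log_2(5Lr_0/(2\epsilon))\rceil\}$ further phases with

$$r_j=2^{-j}r_0,\qquad a_j=a_{j-1}+\gamma_{j-1},\qquad\gamma_j=\frac\epsilon5\Big(2^{-j}+\frac1J\Big),\qquad j=1,\dots,J.$$

For $0\le j\le J$, these choices satisfy

$$\frac\epsilon5\le a_j,\qquad a_j+\gamma_j\le\frac{4\epsilon}5,\qquad25\rho r_j\le\gamma_j,\qquad Lr_J\le\frac{2\epsilon}5.\tag{1}$$

Appendix A gives the pseudocodes.

### 4.2 Theoretical Analysis

**Assumption 1 (Curvature).** Each $F_i$ has an $L$-Lipschitz gradient. For some $\rho\in[0,L]$ and all $\theta,y$,

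$$F_i(y)\ge F_i(\theta)+\langle\nabla F_i(\theta),y-\theta\rangle-\frac\rho2\|y-\theta\|^2.$$

**Assumption 2 (Initial Risk).** Each $F_i$ is nonnegative, and $F_i(\theta^0)\le\Delta$.

**Assumption 3 (Heterogeneity).** For some $\sigma\in(0,\infty]$, we have $\|\nabla F_i(\theta)-\nabla F_j(\theta)\|\le\sigma$ for all $i,j,\theta$.

For $L$-smooth risks, the values $\rho=L$ and $\sigma=\infty$ are always valid. The results therefore include arbitrary nonconvexity and arbitrary heterogeneity.

**Theorem 1.** *Consider a step in a phase with rate $a$, and any client $i\in U$. If the step is taken against the lead's gradient, or if $i$ does not object to the target, then $F_i$ has slope at most $-a$ at every point of the step.*

*Proof.* Let $v$ be the unit direction of the step. In the first case, Assumption 3 and (1) give

$$\langle g_i,v\rangle\le-2\sigma+\sigma\le-\epsilon\le-a-\gamma.$$

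In the second case, $0<\|z-\theta\|\le6r$, so Definition 1 gives $\langle g_i,v\rangle\le-a-\gamma/24$. Along the step, the slope changes by at most $L\eta=\gamma/24$. ∎

We call a client *protected* if its risk has slope at most $-\epsilon/5$ along every step. Protected clients are never harmed, and all panel members are protected.

Let $R(\mathcal P)$ consist of the lead and all clients that veto during the run. Define

$$K=1+\big(1+\lfloor313\rho\Delta/\epsilon^2\rfloor\big)V(\gamma_0)+\sum_{j=1}^JV(\gamma_j).$$

Since $J=O(\log2\tau)$, $\gamma_j\ge\epsilon/(5J)$ for $j\ge1$, and $G^2/\epsilon^2\le2\tau$, we have $K=O(\kappa\log^32\tau)$. If $\rho=L$, then $J=0$. If also $d\ge\min\{\sigma^2/\epsilon^2,\tau\}$, then $K=O(\kappa)$.

**Theorem 2.** *Under Assumptions 1–3, FedVETO has the following properties for every nonempty panel $\mathcal P$.*

1. *It stops after at most $600\max\{1,J\}\tau$ steps at an $\epsilon$-Pareto-stationary model.*
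2. *It makes fewer than $K$ vetoes, so $|R(\mathcal P)|\le K$.*
3. *Every panel $\mathcal P'$ with $R(\mathcal P)\subseteq\mathcal P'\subseteq\mathcal P$ produces the same trajectory.*

The proof is in Appendix B. Taking $\mathcal P=U$ shows that a small representative set always exists.

**Corollary 1.** *Every population contains at most $K$ clients such that FedVETO, run on these clients alone, protects all $N$ clients.*

For computation, the perceptron rule costs the server $O(|\mathcal P|d)$ operations per step or veto. Exact centroids are expensive, and we use them only to obtain the participation bound in low dimension. A veto needs no new contacts, because the model has not moved.

### 4.3 Client Sampling

The server does not know the set in Corollary 1, so we consider two forms of uniform sampling.

A *fixed panel* is a uniformly random set of $M$ clients, or all of $U$ if $M\ge N$.

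A *rotating panel* retains only an arbitrary fixed lead and the clients that have already vetoed. For each test of the target, it adds $M$ fresh independent uniform draws from $U$, ignoring those with $F_i(\theta)>\Delta$. At most $K$ clients then need to remain available.

**Theorem 3.** *Let $\delta,\beta\in(0,1)$ and*

$$M=2K\Big\lceil\frac{\ln4+K^{-1}\ln(1/\beta)}\delta\Big\rceil=O\Big(\frac{K+\ln(1/\beta)}\delta\Big).$$

*With either kind of panel, conclusion 1 of Theorem 2 holds. With probability at least $1-\beta$, all but at most $\delta N$ clients are protected.*

*Proof.* For a fixed panel, we may assume $M<N$. Draw its members in random order and split the positions into $2K$ equal parts. The set $R(\mathcal P)$ lies in the union of some $K$ parts. By Theorem 2, that union produces the same trajectory as $\mathcal P$, and so protects the other $M/2$ members.

Now fix any $K$ parts and condition on the clients in them. Their trajectory is determined and protects them. If it leaves more than $\delta N$ clients unprotected, the other $M/2$ draws miss all those clients with probability at most $e^{-\delta M/2}$. There are at most $4^K$ choices of parts, so the failure probability is at most $4^Ke^{-\delta M/2}\le\beta$.

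For a rotating panel, Appendix B proves conclusion 1 and the bound on vetoes as well. At each test, let $p$ be the fraction of $U$ that has $F_i(\theta)\le\Delta$ and objects. Let $S$ be the running sum of $p$ over the tests that produce no veto. A client that has been protected so far has $F_i(\theta)\le\Delta$. By Theorem 1, the unprotected fraction is therefore at most the final value of $S$.

Given the past, a test produces no veto with some probability $\pi\le e^{-pM}$. Hence

$$\pi e^{pM/2}+\frac{1-\pi}2\le\sqrt\pi+\frac{1-\pi}2\le1.$$

It follows that $e^{MS/2}\,2^{-\#\text{vetoes}}$ is a supermartingale, and the number of tests is bounded. Markov's inequality gives $\Pr[S>\delta]\le2^Ke^{-\delta M/2}\le\beta$. ∎

For constant $\beta$, a fixed panel thus uses $\tilde O(M^\star)$ clients, $\tilde O(\tau)$ rounds and $\tilde O(\tau M^\star)$ contacts. For $\delta=0$, take $\mathcal P=U$.

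### 4.4 Discussion

FedCOME computes each direction afresh and uses memory to choose clients. FedVETO chooses clients uniformly and uses memory to choose directions. Smoothness limits its step length to about $\epsilon/L$, but a veto remains informative over a distance of about $\epsilon/\rho$. This is why $L$ determines the number of rounds while $\rho$ determines the multiplier on the number of clients.

The guarantee also controls the global objective. The slope of an unprotected client exceeds that of the lead by at most $\sigma$. On the event of Theorem 3, $F$ therefore has slope at most $-\epsilon/5+\delta\sigma$. It decreases in every round when $\delta<\epsilon/(5\sigma)$.

## 5 Lower Bounds

We next show that all three costs are necessary.

**Theorem 4.** *Let $d\ge2$, $N\ge4$, $0\le\delta\le10^{-3}$, $0\le\rho\le L$ and $\epsilon\le\min\{\sigma/24,\sqrt{L\Delta}/120\}$. There is a distribution over instances satisfying Assumptions 1–3 with the following properties, where all implied constants are absolute.*

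*(a) Suppose a method succeeds with probability at least $0.99$ on every instance satisfying the assumptions. Under this distribution, it uses in expectation $\Omega(M^\star)$ distinct clients, $\Omega(\tau)$ rounds and $\Omega(\tau M^\star)$ contacts.*

*(b) The bound on distinct clients also holds if a contact reveals the entire function $F_i$, provided all steps have length at most $144\epsilon/L$.*

Part (a) allows steps of any length and any selection rule, including similarity tables. Part (b) allows local epochs and any other local computation. By subdividing steps, it covers every method whose guarantee holds along the segments between models, as ours does. It does not cover methods that combine unrestricted local computation with long jumps judged only at their endpoints.

In the hard instance, progress is measured by one coordinate. At hidden positions, a few clients begin to suffer unless another coordinate moves with the right sign. Until then they look like many other clients, so the server must keep searching for them. Negative curvature lets each such demand expire, after which a new one can appear. Appendix C gives the proof.

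## 6 Conclusion

We studied when the benefit of consensus extends to clients that are not selected. Reaching Pareto stationarity while ever harming at most a $\delta$ fraction of the clients takes $\tilde\Theta(M^\star)$ clients and $\tilde\Theta(\tau M^\star)$ contacts. FedVETO attains both with uniform sampling. For general smooth risks in high dimension, the bounds agree up to constants. The remaining logarithms and the optimal cost with minibatch gradients are open.

## Ethical Statement

The unprotected clients may all belong to one small group, so $\delta$ should be set below the share of any group of concern. The analysis assumes honest clients, and a dishonest panel member could halt training. The mechanism provides no privacy guarantee.

## References

[1] S. Zheng, T. Ye, X. Li, M. Gao. Federated learning via consensus mechanism on heterogeneous data: A new perspective on convergence. arXiv:2311.12358, 2023.

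[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.

[4] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[5] R. Balakrishnan et al. Diverse client selection for federated learning via submodular maximization. ICLR, 2022.

[6] H. Yuan, W. Morningstar, L. Ning, K. Singhal. What do we mean by generalization in federated learning? ICLR, 2022.

[7] J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res., 2000.

[8] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. C. R. Math., 2012.

[9] J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw., 2019.

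[10] Z. Hu, K. Shaloudegi, G. Zhang, Y. Yu. Federated learning meets multi-objective optimization. IEEE Trans. Netw. Sci. Eng., 2022.

[11] D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.

[12] R. Aljundi, M. Lin, B. Goujaud, Y. Bengio. Gradient based sample selection for online continual learning. NeurIPS, 2019.

[13] P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.

[14] Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

[15] I. F. D. Oliveira, R. H. C. Takahashi. An incremental descent method for multi-objective optimization. arXiv:2105.11845, 2021.

[16] P. Xiao, H. Ban, K. Ji. Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. NeurIPS, 2023.

[17] M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim., 2008.

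[18] N. Littlestone. From on-line to batch learning. COLT, 1989.

[19] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[20] S. Hanneke, A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. ALT, 2021.

[21] A. Novikoff. On convergence proofs on perceptrons. Symp. Math. Theory of Automata, 1962.

[22] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.

[23] Y. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl., 2015.

[24] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

[25] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[26] D. J. Foster et al. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

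[27] I. Ekeland. On the variational principle. J. Math. Anal. Appl., 1974.

[28] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Inform. Comput., 1989.

## A Pseudocodes

```
Algorithm 1: Phase(a, γ, r)
  c ← θ;  z ← θ;  C ← Ball(c, 4r);  η ← γ/(24L)
  loop
    if ‖θ − c‖ ≥ 2r:          return EXIT
    else if ‖g_lead‖ > 2σ:    θ ← θ − η g_lead/‖g_lead‖
    else if a panel member objects to z:
        the objector of smallest index vetoes; update z
        if this phase has had V(γ) vetoes: return BLOCKED
    else:                     θ ← θ + η (z − θ)/‖z − θ‖

Algorithm 2: FedVETO
  θ ← θ⁰
  repeat Phase(a_0, γ_0, r_0) until it returns BLOCKED
  for j = 1, …, J: Phase(a_j, γ_j, r_j)
  output θ
```

## B Convergence Analysis

### B.1 Lemma

We use two facts that hold for both fixed and rotating panels. First, Theorem 1 applies to the lead in every step, and to each vetoing client in every step after its veto.

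Second, $\|g_i\|\le G$ whenever client $i$ vetoes. The lead's gradient then has norm at most $2\sigma$, so $\|g_i\|\le3\sigma$. Also $F_i(\theta)\le\Delta$, so $0\le F_i(\theta-g_i/L)\le\Delta-\|g_i\|^2/(2L)$. Since $a\le G$, every update has $\|s\|\le2G$.

**Lemma 1.** *Suppose a phase $(a,\gamma,r)$ is blocked at $\bar\theta$. There is no $y$ with $\|y-\bar\theta\|=r$ such that*

$$F_i(y)\le F_i(\bar\theta)-(a+\gamma)r$$

*for all clients $i$ that vetoed in this phase.*

*Proof.* Suppose $y$ exists. Consider a veto by client $i$ at model $\theta$ with target $z$. Both $\theta$ and $\bar\theta$ are within $2r$ of $c$, so $\|y-c\|\le3r$ and $\|y-\theta\|\le5r$. Theorem 1 gives $F_i(\bar\theta)\le F_i(\theta)-a\|\bar\theta-\theta\|$. By the triangle inequality,

$$F_i(y)-F_i(\theta)+a\|y-\theta\|\le-\gamma r.$$

Let $\psi(z')=\langle g_i,z'-\theta\rangle+a\|z'-\theta\|$. Assumption 1 and (1) yield

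$$\psi(y)\le-\gamma r+\frac{25}2\rho r^2\le-\frac{\gamma r}2.$$

The function $\psi$ is convex, $s$ is a subgradient at $z$, and $\psi(z)>-\gamma r/4$. Hence every veto of the phase satisfies

$$\langle s,y-z\rangle<-\gamma r/4.\tag{2}$$

Under the perceptron rule, put $\alpha=\gamma r/(16G^2)$. Projection does not increase the distance to $y$. By (2), each veto reduces $\|z-y\|^2$ by more than

$$\frac{\alpha\gamma r}2-4\alpha^2G^2=\frac{\gamma^2r^2}{64G^2}.$$

The initial value is at most $9r^2$. There are thus fewer than $576G^2/\gamma^2$ vetoes, a contradiction.

Under the centroid rule, (2) shows that $s\ne0$ and that $\mathbb B(y,\gamma r/(8G))$ stays inside $C$. Grünbaum's theorem [22] states that a halfspace whose boundary contains the centroid of a convex body holds at most a $1-1/e$ fraction of its volume. Therefore

$$\big(\gamma/(32G)\big)^d\le(1-1/e)^{V(\gamma)}<e^{-V(\gamma)/3}.$$

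This contradicts $V(\gamma)\ge3d\ln(32G/\gamma)$. ∎

### B.2 Proof of Theorem 2

*Steps and vetoes.* The lead's risk is nonnegative, starts at no more than $\Delta$, and falls at rate at least $\epsilon/5$. The trajectory thus has length at most $5\Delta/\epsilon$. Every step has length at least $\epsilon/(120L\max\{1,J\})$, which gives the bound on steps.

A phase of radius $r_0$ that exits travels at least $2r_0$. The number of such phases is at most

$$\frac{5\Delta}{2\epsilon r_0}=\max\Big\{\frac{625\rho\Delta}{2\epsilon^2},\frac12\Big\}.$$

Summing the budgets gives at most $K-1$ vetoes.

*Stationarity.* We show by induction that phases $1,\dots,J$ are all blocked. Phase $j$ starts at the point $c$ where the preceding phase was blocked. If it exits, its path contains a point $y$ with $\|y-c\|=2r_j=r_{j-1}$. By Theorem 1, every client that vetoed in the preceding phase has

$$F_i(y)\le F_i(c)-a_jr_{j-1}=F_i(c)-(a_{j-1}+\gamma_{j-1})r_{j-1}.$$

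This contradicts Lemma 1.

The output $\bar\theta$ therefore ends a blocked phase of radius $r_J$. Let $g$ be the point of least norm in the convex hull of all gradients at $\bar\theta$. Then $\langle g_i,g\rangle\ge\|g\|^2$ for all $i$. If $\|g\|>\epsilon$, put $y=\bar\theta-r_Jg/\|g\|$. Smoothness and (1) give, for all $i$,

$$F_i(y)\le F_i(\bar\theta)-\epsilon r_J+\frac L2r_J^2\le F_i(\bar\theta)-(a_J+\gamma_J)r_J.$$

This again contradicts Lemma 1.

*Smaller panels.* Let $R(\mathcal P)\subseteq\mathcal P'\subseteq\mathcal P$. The two panels have the same lead. Suppose their runs agree up to some test. If no member of $\mathcal P$ objects, no member of $\mathcal P'$ does. Otherwise the objector of smallest index in $\mathcal P$ lies in $R(\mathcal P)$, and so vetoes in both runs. The runs agree by induction. ∎

## C Lower Bound Analysis

### C.1 Construction

**Parameters.** Set $\lambda=6\epsilon$, $w=24\lambda/L$, $H=2\Delta/5$ and

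$$n_0=\Big\lfloor\frac{LH}{146\lambda^2}\Big\rfloor,\qquad k_0=\min\Big\{d-1,\Big\lfloor\frac{\sigma^2}{16\lambda^2}\Big\rfloor,n_0\Big\},\qquad m_0=\max\Big\{1,\Big\lfloor\frac{\rho n_0}L\Big\rfloor\Big\}.$$

The hypotheses make these positive integers, with $m_0\le n_0$, $n_0=\Omega(\tau)$ and $k_0m_0=\Omega(\kappa)$. To fit the population, put $Z=\lfloor20\delta N\rfloor+1$ and

$$k=\min\{k_0,Z\},\quad m=\min\Big\{m_0,\Big\lfloor\frac Zk\Big\rfloor\Big\},\quad q=\Big\lfloor\frac Z{km}\Big\rfloor,\quad n=\Big\lfloor\frac{n_0}m\Big\rfloor,\quad B=2\Big\lfloor\frac N{4kq}\Big\rfloor.$$

Either $Z=1$, or $Z\le40\delta N\le N/25$. Using $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we obtain

$$10\delta N<qkm\le Z,\qquad\frac{n_0}2\le mn\le n_0,\qquad\frac N4\le kBq\le\frac N2,\qquad B\ge6m\ \text{ if }m\ge2.\tag{3}$$

Moreover $km\ge\frac12\min\{k_0m_0,Z\}$, so

$$kB\ge\frac N{4q}\ge\frac{Nkm}{4Z}=\Omega(M^\star).\tag{4}$$

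**Clients.** Form $k$ *groups*, each consisting of $B$ *blocks* of $q$ clients. In each group, half of the blocks $b$ have sign $\omega_b=1$ and half have sign $\omega_b=-1$. The remaining clients, at least $N/2$ of them, are *plain*. The risks depend only on the first $k+1$ coordinates, written $(x,y_1,\dots,y_k)$.

**Stages and slots.** Let $X=6mnw$. Cut $[0,X]$ into $m$ equal *stages*, and cut the first half of each stage into $n$ *slots* of length $3w$.

For a slot $I=(s,s+3w]$, let $\phi_I$ vanish on $(-\infty,s]$. Its derivative rises linearly from $0$ to $3\lambda/2$ on $[s,s+w]$ and stays there until the middle of the stage. It then falls linearly to $0$ at the end of the stage and remains $0$. In the last stage, the derivative instead stays at $3\lambda/2$ forever.

**Marks.** For each stage and each group, independently, do nothing with probability $1/2$. Otherwise *mark* a uniformly random pair $(b,I)$, where $b$ is a block of that group and $I$ is a slot of that stage. Let $\phi_b$ be the sum of $\phi_I$ over the marked pairs $(b,I)$.

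**Risks.** For $W\in[0,X]$, define

$$h_W(x)=-\lambda x+\frac L6(x-W)_+^2,\qquad\Psi(t)=\int_0^t\min\{1,(2+t'/H)_+\}\,dt'.$$

Plain clients have risk $\Delta+h_W(x)$. Clients in block $b$ of group $j$ have risk

$$\Delta+h_W(x)+\Psi\big(\phi_b(x)+\omega_b\lambda\sqrt k\,y_j\big).$$

The distribution in Theorem 4 uses $W=X$. The other values of $W$ are used only to rule out long steps.

### C.2 Lemmas

**Lemma 2.** *All these instances satisfy Assumptions 1–3. When $W=X$, no point with $x\le X$ is $\epsilon$-Pareto-stationary.*

*Proof.* The function $\Psi$ is convex and equals the identity on $[-H,\infty)$. It satisfies $\Psi\ge-3H/2$ and $0\le\Psi'\le1$, and $\Psi'$ is $1/H$-Lipschitz. Also,

$$h_W\ge-\lambda X-\frac{3\lambda^2}{2L}\ge-\frac{146n_0\lambda^2}L\ge-H.$$

Every risk is thus nonnegative and equals $\Delta$ at the origin.

A block has at most one mark per stage, so $0\le\phi_b'\le3\lambda/2$. The argument of $\Psi$ has gradient norm at most $\lambda\sqrt{9/4+k}\le2\lambda\sqrt k$. Two clients' gradients therefore differ by at most $4\lambda\sqrt k\le\sigma$.

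The derivative $\phi_b'$ rises with slope $L/16$ and falls at rate $L/(48n)$. Each risk thus has a gradient with Lipschitz constant at most

$$\frac L3+\frac L{16}+\frac{4k\lambda^2}H\le L.$$

A fall occurs only if $m\ge2$, in which case $n\ge n_0/(2m)\ge L/(2\rho)$. So $\phi_b$ satisfies the inequality in Assumption 1. That inequality is preserved by adding a convex function, and by composing with a convex function whose derivative lies in $[0,1]$. This verifies the assumptions.

Now let $W=X$ and $x\le X$. Take a stage containing $x$, or the first stage if $x<0$. Marks in other stages have $\phi_I'(x)=0$. Let $\xi_j$ be the sign of the block marked in this stage and group $j$, or $0$ if there is none. The vector $v=(1,-\frac3{4\sqrt k}\xi)$ has norm at most $5/4$.

Along $v$, the argument of $\Psi$ has derivative at most $3\lambda/2-3\lambda/4=3\lambda/4$ for a block marked in this stage. For any other block, its derivative is also at most $3\lambda/4$. Hence $\langle\nabla F_i,v\rangle\le-\lambda/4$ for every client. Every convex combination of the gradients has norm at least $\lambda/5>\epsilon$. ∎

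Write $x^t$ and $y_j^t$ for the coordinates of $\theta^t$. Call a slot $(s,s+3w]$ *visited* if, for some $t$,

$$x^0\le\dots\le x^t<x^{t+1}\qquad\text{and}\qquad x^t,x^{t+1}\in[s+w,s+3w].$$

The first such step is the slot's *witness*. Let $\nu$ be the number of unvisited slots. Expectations below are over the marks and the method's randomness, with $W=X$.

**Lemma 3.** *In both parts of Theorem 4, $\mathbb E\nu\le0.13\,mn$.*

*Proof.* In a successful run, $x^t$ eventually exceeds $X$ by Lemma 2. Consider the steps up to the first such time. They do not decrease $x$, since otherwise all plain clients would be harmed. Call one of these steps *long* if it increases $x$ by more than $w$.

If a slot is unvisited, the step with $x^t\le s+2w<x^{t+1}$ is long. It covers length at least $w$ of $[s+w,s+3w]$. Long steps thus cover length at least $\nu w$ of $[0,X]$, and their first halves cover at least $\nu w/2$. In part (b) there are no long steps, so $\nu=0$ on success and the claim follows.

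For part (a), let $W\in[0,X]$ lie in the first half of a long step, and let $D=x^{t+1}-x^t>w$. Run the method with this $W$, the same marks and the same randomness. All contacts through round $t$ occur at $x\le W$, where the answers are unchanged. The method therefore takes the same step, and

$$h_W(x^{t+1})-h_W(x^t)\ge-\lambda D+\frac{LD^2}{24}>0.$$

This run harms all plain clients and fails. Averaging over uniform $W\in[0,X]$ gives

$$\mathbb E[\nu\mathbf 1_{\rm success}]\cdot\frac w{2X}\le0.01.$$

Thus $\mathbb E[\nu\mathbf 1_{\rm success}]\le0.12\,mn$. Failed runs contribute at most $0.01\,mn$. ∎

**Lemma 4.** *Fix $\theta^0,\dots,\theta^{t+1}$ whose last step witnesses a slot $I$, and fix a group $j$. There is a sign $\omega$, depending only on these points and $j$, with the following property. If $b$ is a block of group $j$ with sign $\omega$ and $(b,I)$ is marked, this sequence harms the clients of $b$.*

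*Proof.* If $\lambda\sqrt k|y_j^t|>H$, take the sign of $y_j^t$. Since $\phi_b\ge0$ and $h_X\ge-H$, the block's risk at $\theta^t$ exceeds its initial value $\Delta$.

Otherwise choose $\omega$ with $\omega(y_j^{t+1}-y_j^t)\ge0$. The argument of $\Psi$ starts in $[-H,\infty)$ and increases by at least $\frac32\lambda(x^{t+1}-x^t)$. The risk therefore increases by at least $\frac12\lambda(x^{t+1}-x^t)>0$. ∎

### C.3 Proof of Theorem 4

In part (a), call a pair $(b,I)$ *probed* if the method contacts a client of $b$ at a model with $x\in I$. In part (b), call it probed if the method ever contacts a client of $b$. Let $P$ be the number of probed pairs. We will show that

$$\mathbb EP\ge\frac{kB\,mn}{20}.\tag{5}$$

Call $(b,I)$ *exposed* if $I$ is visited, $b$ has the sign given by Lemma 4, and the pair is not probed. For stage $\ell$ and group $j$, let $Y_{\ell j}$ and $P_{\ell j}$ count the exposed and probed pairs. Let $\nu_\ell$ count the unvisited slots of the stage. Then

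$$Y_{\ell j}\ge\frac B2(n-\nu_\ell)-P_{\ell j}.$$

Let $A_{\ell j}$ be the event that this stage and group have no mark. Fix the method's randomness and all other marks, and consider the run under $A_{\ell j}$. Suppose we add a mark on a pair $(b,I)$ that is exposed in this run.

The run is unchanged through the witness of $I$. In part (a), the mark changes answers only for block $b$, and only to the right of the left endpoint of $I$. The run has not passed $I$ before the witness, and the pair is not probed. In part (b), block $b$ is never contacted. In both cases, Lemma 4 shows that the added mark lies on a harmed block.

Each pair is marked with probability $1/(2Bn)$, while $\Pr[A_{\ell j}]=1/2$. The probability that this stage and group have a mark on a harmed block is therefore at least

$$\frac{\mathbb E[Y_{\ell j}\mathbf 1_{A_{\ell j}}]}{Bn}\ge\frac14-\frac{\mathbb E\nu_\ell}{2n}-\frac{\mathbb EP_{\ell j}}{Bn}.$$

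Let $\Lambda$ count the marks on harmed blocks. Summing over stages and groups and applying Lemma 3 gives

$$\mathbb E\Lambda\ge0.185\,km-\frac{\mathbb EP}{Bn}.\tag{6}$$

On the other hand, $\Lambda$ is at most the number of harmed blocks that carry a mark, plus the number of pairs of marks that share a block. The first number is always at most $km$. On success it is at most $\delta N/q<km/10$, by (3). The second has expectation

$$k\binom m2\frac1{4B}\le\frac{km}{48},$$

again by (3). Hence $\mathbb E\Lambda\le(0.1+0.01+1/48)\,km<0.135\,km$. Together with (6), this proves (5).

In both parts, each distinct client accounts for at most $mn$ probed pairs. By (4) and (5), the expected number of distinct clients is at least $kB/20=\Omega(M^\star)$.

In part (a), each contact probes at most one pair. The expected number of contacts is thus at least $kBmn/20=\Omega(\tau M^\star)$. Finally, distinct visited slots have distinct witnesses, so Lemma 3 gives at least $0.87\,mn=\Omega(\tau)$ rounds in expectation. ∎
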